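\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}

\title{A Short Proof of the Oracle Inequality for Link Prediction\\
with Autoregressive Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

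\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound of Richard, Ga\"iffas and Vayatis for predicting a
sparse, low-rank graph whose features follow a vector autoregressive (VAR)
model. The bound is false as printed: one smoothing parameter is too small,
and the restricted eigenvalue condition is imposed on too small a set. We give
a counterexample for each defect and a short proof of the amended theorem,
with no loss in the numerical constants. When the estimator is compared with
the true graph and VAR matrix, the original restricted eigenvalue condition
suffices. In that case, testing it at a single point replaces the usual
analysis of the trace norm.
\end{abstract}

\section{Introduction}

Many networks, such as those recording purchases or social ties, are observed
through successive snapshots $A_0,\dots,A_T$, from which one wants to forecast
$A_{T+1}$. Richard, Ga\"iffas and Vayatis \cite{RGV} model linear features of
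the graph by a VAR process, and fit the VAR matrix and the next graph in one
convex program. Their main result bounds the error, with high probability, in
terms of the rank and sparsity of the graph and the sparsity of the VAR
matrix. It is announced in their Section~2.2, stated as their Theorem~3, and
derived from their deterministic Theorem~2.

The proof in \cite{RGV} follows \cite{BRT,KLT}. It uses normal cones, the
subdifferential of the trace norm, monotonicity of subdifferentials, and three
separate deviation arguments, one of which rests on Lieb's concavity theorem
through \cite{Tropp}. The shortest general treatment of such oracle
inequalities that we know is that of Bellec, Lecu\'e and Tsybakov \cite{BLT},
for one penalty and Gaussian noise. Our starting inequality is their
Proposition~3.2, and we borrow their case distinction on the sign of the cone
inequality. For the noise we use Oliveira's Golden--Thompson argument
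\cite{Oliveira}, written with a bound linear in the variance as in
\cite{HRMS}.

Our proof is simpler in three places. The starting inequality comes from
convexity along a segment, with no subdifferential calculus. One deviation
lemma, proved here, controls all the noise terms. Finally, the bound at the
true parameters needs neither a decomposition of the trace norm nor a cone
condition on the graph error, both of which the arguments of
\cite{RGV,BLT} use. Beyond basic linear algebra and probability, the only
result we quote is the Golden--Thompson inequality.

The printed Theorems~2 and~3 of \cite{RGV} are false, so we prove amended
statements. All numbers and corrections refer to the arXiv text. We have not
checked the later journal version \cite{RGV14}. As we recall, it weights the
last noise term differently, so we claim no priority for that amendment.

Section~2 sets up the model and Section~3 states the results. Section~4 shows
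that neither amendment can be dropped. The proofs are in the Appendix and do
not depend on Section~4.

\section{Graph sequences with autoregressive features}

\paragraph{The model.}
Fix $\Omega_1,\dots,\Omega_d\in\R^{n\times n}$ and let
$\omega(A)=(\inr{\Omega_j,A})_{j\le d}\in\R^d$. The features evolve by
\[
\omega(A_{t+1})=W_0^\top\omega(A_t)+N_{t+1},
\]
where $W_0\in\R^{d\times d}$ is fixed and unknown. The matrix $\bX_{T-1}$ has
rows $\omega(A_0)^\top,\dots,\omega(A_{T-1})^\top$, and $\bX_T$ has rows
$\omega(A_1)^\top,\dots,\omega(A_T)^\top$. We put $a=\omega(A_T)$.

\paragraph{Notations.}
We write $\norm{\cdot}_F$, $\norm{\cdot}_*$, $\norm{\cdot}_\op$ for the
Frobenius, trace and operator norms. The norms $\norm{\cdot}_1$,
$\norm{\cdot}_\infty$ and the product $\circ$ are entrywise, and $\norm{B}_0$
counts nonzero entries. The matrix $\Theta_B$ holds the signs of $B$, and
$\Theta_B^\perp$ is the indicator of its zero entries. If $B=U\Sigma V^\top$
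is a reduced SVD, then $\cP_B^\perp(H)=(I-UU^\top)H(I-VV^\top)$ and
$\cP_B(H)=H-\cP_B^\perp(H)$. The $E_{ij}$ are the matrix units.

\subsection{The penalized procedure}

Take $\tau,\gamma,\kappa>0$ and convex cones $\cA\subset\R^{n\times n}$,
$\cW\subset\R^{d\times d}$. With $\pen(A)=\tau\norm{A}_*+\gamma\norm{A}_1$,
the estimator $(\hat A,\hat W)$ of \cite{RGV} is any minimizer over
$\cA\times\cW$ of
\[
\cL(A,W)=\frac1{dT}\norm{\bX_T-\bX_{T-1}W}_F^2
+\frac1d\norm{\omega(A)-W^\top a}_2^2+\pen(A)+\kappa\norm{W}_1 .
\]

\subsection{Main result}

We keep the noise hypothesis of \cite{RGV}. The features are adapted to a
filtration $(\cF_t)$.

\begin{assumption}\label{ass}
Each $N_t$ has independent coordinates, and for some $\sigma>0$ we have
$\E[e^{\lambda(N_t)_j}\mid\cF_{t-1}]\le e^{\sigma^2\lambda^2/2}$ for all
$t\ge1$, $j\le d$ and $\lambda\in\R$.
\end{assumption}

With high probability, the squared error is then bounded, up to restricted
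eigenvalue constants, by
\[
\tau^2\rank A_{T+1}+\gamma^2\norm{A_{T+1}}_0+\kappa^2\norm{W_0}_0 .
\]
Up to variance factors and an iterated logarithm, $\tau^2$ and $\gamma^2$ are
of order $(\log n)/d$, and $\kappa^2$ is of order
$(T^{-1}+\norm{a}_\infty^2)(\log d)/d^2$. The term $\norm{a}_\infty^2$ is
missing from \cite{RGV}.

\section{Oracle inequalities}

Introduce the seminorms
\[
p(W')=\frac{\norm{\bX_{T-1}W'}_F}{\sqrt{dT}},\qquad
q(A',W')=\frac{\norm{W'^\top a-\omega(A')}_2}{\sqrt d}.
\]
The error studied in \cite{RGV} is
$\EE(A,W)^2=p(W-W_0)^2+q(A-A_{T+1},W-W_0)^2$. The noise enters through
\[
M=-\sum_{j=1}^d(N_{T+1})_j\Omega_j,\qquad
\Xi=\sum_{t=1}^T\omega(A_{t-1})N_t^\top+T\,aN_{T+1}^\top .
\]
The factor $T$ in $\Xi$ is the \emph{first amendment}. It arises because the
second loss in $\cL$ is not divided by $T$, and it is lost in
\cite[Lemma~1]{RGV}.

Given $(A,W)\in\cA\times\cW$, set
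\begin{align*}
m_1(W')&=\kappa\big(5\norm{\Theta_W\circ W'}_1
 -\norm{\Theta_W^\perp\circ W'}_1\big),\\
m_2(A')&=\tau\big(5\norm{\cP_A(A')}_*-\norm{\cP_A^\perp(A')}_*\big)
 +\gamma\big(5\norm{\Theta_A\circ A'}_1-\norm{\Theta_A^\perp\circ A'}_1\big).
\end{align*}
The inequalities $m_1\ge0$ and $m_2\ge0$ define the cones $\mathcal C_1(W,5)$
and $\mathcal C_2(A,5,\gamma/\tau)$ of \cite{RGV}.

\begin{definition}[Restricted eigenvalue constants]
Let $\mu_1(W)$ be the least $\mu\ge0$ such that
$\norm{\Theta_W\circ W'}_F\le\mu\,p(W')$ for all $W'\in\cW-W$ with
$m_1(W')\ge0$. Let $\mu_2(A,W)$ and $\bar\mu_2(A,W)$ be the least $\mu\ge0$
such that
\begin{equation}\label{eq:RE}
\norm{\cP_A(A')}_F\vee\norm{\Theta_A\circ A'}_F\le\mu\,q(A',W')
\end{equation}
on the following sets:
\begin{align*}
\text{for }\mu_2:&\quad A'\in\cA,\ \ W'\in\cW,
 &&m_2(A')\ge0,\ \ m_1(W')\ge0;\\
\text{for }\bar\mu_2:&\quad A'\in\cA-A,\ \ W'\in\cW-W,
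 &&m_2(A')\ge0,\ \ m_1(W')+m_2(A')\ge0 .
\end{align*}
A constant is $+\infty$ if no such $\mu$ exists.
\end{definition}

The constant $\mu_2$ is that of \cite{RGV}. So is $\mu_1$, once the undefined
matrix $\bX_{T+1}$ in their definition is read as $\bX_{T-1}$. In $\mu_1$ and
$\bar\mu_2$ we let the directions range over differences, because the proof
in \cite{RGV} applies its conditions to $\hat W-W$ and $\hat A-A$. For linear
spaces this convention changes nothing.

Replacing $m_1\ge0$ by $m_1+m_2\ge0$ is the \emph{second amendment}. The
argument of \cite{RGV} shows that the sum is nonnegative and then treats each
summand as nonnegative.

All our bounds have the remainder of \cite[Theorem~2]{RGV}:
\[
R(A,W;\mu)=\frac{25}{18}\mu^2\big(\tau^2\rank A+\gamma^2\norm{A}_0\big)
+\frac{25}{36}\mu_1(W)^2\kappa^2\norm{W}_0 .
\]

\begin{theorem}\label{thm:det}
Suppose that, for some $\alpha\in(0,1)$,
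\begin{equation}\label{eq:cond}
\tau\ge\frac{3\alpha}d\norm{M}_\op,\qquad
\gamma\ge\frac{3(1-\alpha)}d\norm{M}_\infty,\qquad
\kappa\ge\frac3{dT}\norm{\Xi}_\infty .
\end{equation}
Then
\begin{equation}\label{eq:oracle}
\EE(\hat A,\hat W)^2\le\inf_{(A,W)\in\cA\times\cW}
\Big\{\EE(A,W)^2+R\big(A,W;\bar\mu_2(A,W)\big)\Big\}.
\end{equation}
\end{theorem}

To obtain rates we use the observable quantities of \cite{RGV}:
\begin{gather*}
v_{\Omega,\op}^2=\Big\|\frac1d\sum_j\Omega_j^\top\Omega_j\Big\|_\op\vee
\Big\|\frac1d\sum_j\Omega_j\Omega_j^\top\Big\|_\op,\qquad
v_{\Omega,\infty}^2=\Big\|\frac1d\sum_j\Omega_j\circ\Omega_j\Big\|_\infty,\\
\sigma_j^2=\frac1{T+1}\sum_{t=0}^T\omega_j(A_t)^2,\qquad
\sigma_\omega=\max_j\sigma_j,\qquad
\ell_T=2\max_j\log\big(1\vee|\log\sigma_j^2|\big).
\end{gather*}
For $x>0$ and $\alpha\in(0,1)$, take
\begin{equation}\label{eq:param}
\begin{gathered}
\tau=3\alpha\sigma v_{\Omega,\op}\sqrt{\frac{2(x+\log 2n)}d},\qquad
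\gamma=3(1-\alpha)\sigma v_{\Omega,\infty}\sqrt{\frac{2(x+2\log n)}d},\qquad
\kappa=\kappa_0+\kappa_1,\\
\kappa_0=\frac{6\sigma\sigma_\omega}d
 \sqrt{\frac{2e(x+2\log d+\ell_T)}{T+1}},\qquad
\kappa_1=\frac{3\sigma\norm{a}_\infty}d\sqrt{2(x+\log d)} .
\end{gathered}
\end{equation}
As in \cite{RGV}, $\tau,\gamma,\kappa$ are understood to be positive and
finite. The values $\tau,\gamma,\kappa_0$ are the printed ones, and $\kappa_1$
accounts for the first amendment.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass} and with the parameters \eqref{eq:param},
inequality \eqref{eq:oracle} holds with probability larger than $1-14e^{-x}$.
\end{theorem}

This is the amended Theorem~3 of \cite{RGV}. That theorem has $25/9$ in place
of our $25/18$, and $17$ in place of $14$. For the bound at the true
parameters, which is the form announced in \cite[Section~2.2]{RGV}, we can
dispense with the second amendment.

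\begin{theorem}\label{thm:truth}
Suppose in addition that $\cW=\R^{d\times d}$ and $A_{T+1}\in\cA$. With
probability larger than $1-17e^{-x}$,
\[
\EE(\hat A,\hat W)^2\le R\big(A_{T+1},W_0;\mu_2(A_{T+1},W_0)\big).
\]
\end{theorem}

\section{Counterexamples and discussion}

\subsection{The parameter $\kappa$ cannot tend to zero with $T$}

Let $n=d=1$, $\omega(A)=A$, $\cA=\R_+$, $\cW=\R$ and $W_0=A_0=1$. Let
$N_1=\dots=N_T=0$, and let $N_{T+1}$ be a fair sign. Then
$\sigma=\sigma_\omega=v_{\Omega,\op}=v_{\Omega,\infty}=1$, $\ell_T=0$, and
\[
\cL(A,W)=(1-W)^2+(A-W)^2+(\tau+\gamma)A+\kappa|W| .
\]
If $\tau+\gamma\ge1$, the minimizer is $\hat A=0$, $\hat W=(2-\kappa)_+/4$.
With probability $1/2$ we have $A_{T+1}=0$, and then
$\EE(\hat A,\hat W)^2=2(1-\hat W)^2\ge1/2$. On this event the true pair
$(0,1)$ has $\EE=0$, $\mu_1=1$ and $\mu_2=\bar\mu_2=0$, so the claimed bound
is at most $25\kappa^2/36$.

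Take $x=4$, so that $17e^{-x}<1/2$. Since $\kappa_0\to0$, Theorem~3 of
\cite{RGV} fails for large $T$. So does their Theorem~2, which here allows
$\tau+\gamma=3$ and $\kappa=3/T$.

\subsection{Separate cones do not suffice for arbitrary $(A,W)$}

Let $d=T=2$ and $n\ge2$, and let the noise be zero. Put
\[
e_1=(1,0)^\top,\quad b=(1,6)^\top,\quad c=(6,-1)^\top,\quad K=100,\quad
\omega(A)=A_{11}b+A_{22}c,
\]
and take $\cA=\R E_{11}$, $\cW=\R^{2\times2}$. Let the first two feature
vectors be $x_0=e_1$ and $x_1=w(e_1+\frac{12}{37}K^2c)$, where $w>0$ is chosen
so that $w\,(x_1)_1=K$. They form a basis, so we may define $W_0$ by
$W_0^\top x_0=x_1$ and $W_0^\top x_1=Ke_1=a$. As $\omega$ is onto, these
features come from matrices $A_t$. In the coordinates $A=sE_{11}$,
$y=W^\top x_0$, $z=W^\top x_1$,
\[
\EE^2=\tfrac14\norm{y-x_1}_2^2+\tfrac14\norm{z-Ke_1}_2^2
+\tfrac12\norm{Ky-sb}_2^2,\qquad
\cL=\EE^2+\lambda|s|+\kappa\norm{W}_1,
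\]
with $\lambda=\tau+\gamma$. Since $e_1=(b+6c)/37$, the gradient of $\EE^2$
vanishes at $W^*=wE_{11}$, $A^*=s^*E_{11}$, where $s^*=Kw/37$. Minimizing over
$y,z$ gives
\[
\min_W\EE(sE_{11},W)^2=\EE(A^*,W^*)^2+\frac{37(s-s^*)^2}{2(1+2K^2)} .
\]
Fix a small $\lambda>0$. For $\kappa=0$ we get
$\hat s=s^*-\lambda(1+2K^2)/37$, and therefore
\[
\EE(\hat A,\hat W)^2-\EE(A^*,W^*)^2=\lambda^2(1+2K^2)/74>270\lambda^2 .
\]
By strong convexity, the excess remains above $270\lambda^2$ for small
$\kappa>0$.

Now $\mu_1(W^*)$ is finite, because $\bX_{T-1}$ is invertible. If
$m_1(W')\ge0$, then $|W'_{12}|\le5|W'_{11}|$, so the vector
$u=s'b-W'^\top a$ satisfies $6|s'|\le|u_2|+5(|s'|+|u_1|)$. Hence
$|s'|\le\sqrt{26}\norm{u}_2$ and $\mu_2(A^*,W^*)^2\le52$. Theorems~2 and~3 of
\cite{RGV} thus allow an excess of at most $145\lambda^2+O(\kappa^2)$, which
is too little.

Conditions \eqref{eq:cond} hold trivially in this example. The parameters
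\eqref{eq:param} also reach this regime, with or without $\kappa_1$: let
$n\to\infty$ and $\sigma\to0$ with $\lambda$ fixed, so that $\kappa\to0$.

\subsection{Discussion}

\begin{enumerate}
\item \emph{The constant $25/18$.} The matrix $\cP_A(H)$ can have rank
$2\rank A$. The usual comparison of its trace and Frobenius norms therefore
costs a factor $\sqrt2$, which \cite{RGV} omits. Lemma~\ref{lem:trace} avoids
this loss and justifies the printed constant.

\item \emph{Strength of the hypothesis.} Condition \eqref{eq:RE} is
demanding, and the proof of Theorem~\ref{thm:truth} exploits this. Suppose
$\cW=\R^{d\times d}$, $a\ne0$, $A\ne0$, and $W$ has two nonzero entries in one
column. Some $W''\neq0$ supported on these entries has $W''^\top a=0$. Adding
a large multiple of it to a solution of $W'^\top a=\omega(A)$ shows that
$\mu_2=\bar\mu_2=\infty$.

\item \emph{A weaker hypothesis.} One may replace $q$ by
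$\rho=(p^2+q^2)^{1/2}$ in the definition of $\bar\mu_2$.
Theorems~\ref{thm:det} and~\ref{thm:rate} then hold with $2R$ in place of $R$:
in the last step of Section~\ref{sec:det}, use
$up+v\rho-\rho^2\le(u^2+v^2)/2$ for $u,v\ge0$.
\end{enumerate}

\appendix
\section{Proofs of the main results}

We begin with two steps common to Theorems~\ref{thm:det}
and~\ref{thm:truth}. Assume \eqref{eq:cond} and fix $(A,W)\in\cA\times\cW$.
We may suppose that the restricted eigenvalue constants in the bound are
finite. Put $A'=\hat A-A$, $W'=\hat W-W$, $p=p(W')$, $q=q(A',W')$ and
\[
c_A=\tau\sqrt{\rank A}+\gamma\sqrt{\norm{A}_0},\qquad\text{so that}\qquad
c_A^2\le2\big(\tau^2\rank A+\gamma^2\norm{A}_0\big).
\]

\paragraph{The basic inequality.}
Expanding the two squares in $\cL$ gives
\[
\cL(A,W)=\EE(A,W)^2-\frac2d\inr{M,A}-\frac2{dT}\inr{\Xi,W}
+\pen(A)+\kappa\norm{W}_1+C,
\]
where $C$ does not depend on $(A,W)$. Write $\theta=(A,W)$. As $\EE^2$ is
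quadratic and the other terms are convex, for $0<t<1$ we have
\[
\cL(\hat\theta)\le\cL\big((1-t)\hat\theta+t\theta\big)
\le(1-t)\cL(\hat\theta)+t\cL(\theta)-t(1-t)(p^2+q^2).
\]
Subtract $\cL(\hat\theta)$, divide by $t$ and let $t\to0$. The result is
\begin{equation}\label{eq:basic}
\EE(\hat A,\hat W)^2-\EE(A,W)^2\le(f-q^2)+(g-p^2),
\end{equation}
where
\[
f=\pen(A)-\pen(\hat A)+\frac2d\inr{M,A'},\qquad
g=\kappa\norm{W}_1-\kappa\norm{\hat W}_1+\frac2{dT}\inr{\Xi,W'} .
\]

\paragraph{The VAR term.}
If $\norm{Z}_\infty\le2/3$, then, entry by entry and by Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
3\big(\norm{B}_1-\norm{B+H}_1+\inr{Z,H}\big)
\le5\norm{\Theta_B\circ H}_1-\norm{\Theta_B^\perp\circ H}_1
\le5\sqrt{\norm{B}_0}\,\norm{\Theta_B\circ H}_F .
\end{equation}
With $(B,H,Z)=(W,W',2\Xi/(dT\kappa))$ this gives $3g\le m_1(W')$. So either
$g\le0$ or the definition of $\mu_1$ applies to $W'$. In both cases
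$g\le\frac53\kappa\sqrt{\norm{W}_0}\,\mu_1(W)\,p$. Since $up-p^2\le u^2/4$,
\begin{equation}\label{eq:g}
g-p^2\le\frac{25}{36}\mu_1(W)^2\kappa^2\norm{W}_0 .
\end{equation}
Only $f-q^2$ is left to bound.

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:det}

We need the analogue of \eqref{eq:l1} for the trace norm.

\begin{lemma}\label{lem:trace}
Let $\norm{Z}_\op\le2/3$ and $D=\norm{B}_*-\norm{B+H}_*+\inr{Z,H}$. Then
\[
3D\le5\norm{\cP_B(H)}_*-\norm{\cP_B^\perp(H)}_*
\qquad\text{and}\qquad
3D\le5\sqrt{\rank B}\,\norm{\cP_B(H)}_F .
\]
\end{lemma}

\begin{proof}
Take reduced SVDs $B=U\Sigma V^\top$ and
$\cP_B^\perp(H)=U_1\Sigma_1V_1^\top$. The standard test matrix
$UV^\top+U_1V_1^\top$ has operator norm at most $1$. Pairing it with $B+H$
gives $\norm{B+H}_*\ge\norm{B}_*+\inr{UV^\top,H}+\norm{\cP_B^\perp(H)}_*$, so
\[
D\le\inr{Z-UV^\top,\cP_B(H)}-\tfrac13\norm{\cP_B^\perp(H)}_* .
\]
The first claim follows from $\norm{Z-UV^\top}_\op\le5/3$. The second follows
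by Cauchy--Schwarz, because with $r=\rank B$,
\[
\norm{\cP_B(Z)-UV^\top}_F^2
=\norm{U^\top Z}_F^2+\norm{ZV}_F^2+2r-\norm{I_r+U^\top ZV}_F^2
\le\Big(\frac49+\frac49+2-\frac19\Big)r=\frac{25}9r .
\]
Here we used that the diagonal entries of $I_r+U^\top ZV$ are at least $1/3$.
\end{proof}

Take $(B,H)=(A,A')$. Apply the lemma with $Z=2\alpha M/(d\tau)$ and
\eqref{eq:l1} with $Z=2(1-\alpha)M/(d\gamma)$, and add them with weights
$\tau$ and $\gamma$:
\[
3f\le m_2(A'),\qquad
3f\le5c_A\big(\norm{\cP_A(A')}_F\vee\norm{\Theta_A\circ A'}_F\big).
\]
If $f\le0$ or $f+g\le0$, then \eqref{eq:basic} and \eqref{eq:g} already give
the bound. Otherwise $m_2(A')>0$ and $m_1(W')+m_2(A')>0$, so
$f\le\frac53c_A\bar\mu_2q$. Hence $f-q^2\le\frac{25}{36}c_A^2\bar\mu_2^2$, and
adding \eqref{eq:g} proves \eqref{eq:oracle}. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:rate} and~\ref{thm:truth}}

Theorem~\ref{thm:rate} follows from Theorem~\ref{thm:det} and
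Proposition~\ref{prop} below.

For Theorem~\ref{thm:truth} we do not use Section~\ref{sec:det}. Take
$(A,W)=(A_{T+1},W_0)$, so that $\EE(A,W)=0$. By \eqref{eq:cond} and
H\"older's inequality, $|\inr{M,B}|/d\le\pen(B)/3$ for every $B$. Thus
$f\le\frac53\pen(A)$. We show that \eqref{eq:RE}, tested at $A$ itself, forces
$\pen(A)$ to be small.

Let $J$ be the fixed set of indices of the nonzero columns of $W_0$. Let $z$
be $N_{T+1}$ with its coordinates in $J$ set to zero; if $a=0$, take
$z=N_{T+1}$ instead. Apply Proposition~\ref{prop} also to the part of $M$
indexed by $j\notin J$, at an extra cost of $3e^{-x}$ in probability. Since
$\omega(A)=W_0^\top a+N_{T+1}$, the same H\"older bound gives
\begin{equation}\label{eq:self}
\norm{z}_2^2/d=\inr{z,\omega(A)}/d\le\pen(A)/3 .
\end{equation}

There is a matrix $H$ with $H^\top a=\omega(A)-z$ and $m_1(H)\ge0$. If $a=0$,
take $H=0$. If $a_i\ne0$ whenever $(W_0)_{ij}\ne0$, take $H$ supported in the
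support of $W_0$; this is possible because $\omega(A)-z$ is supported in $J$.
Otherwise, take any solution and add a large multiple of some $E_{ij}$ with
$(W_0)_{ij}\ne0$ and $a_i=0$.

As $m_2(A)=5\pen(A)\ge0$, we may apply \eqref{eq:RE} to $(A,H)$, which gives
$\norm{A}_F\le\mu_2\norm{z}_2/\sqrt d$. With \eqref{eq:self},
\[
\pen(A)^2\le c_A^2\norm{A}_F^2\le c_A^2\mu_2^2\pen(A)/3 .
\]
So $f\le\frac59c_A^2\mu_2^2\le\frac{25}{36}c_A^2\mu_2^2$, and we conclude by
\eqref{eq:basic} and \eqref{eq:g}. \hfill$\square$

\subsection{Concentration of the noise}

\begin{proposition}\label{prop}
Under Assumption~\ref{ass} and with the parameters \eqref{eq:param}, the first
two conditions in \eqref{eq:cond} hold with probability at least $1-3e^{-x}$.
This remains true if the sum defining $M$ is restricted to a fixed set of
indices. The third condition holds with probability larger than $1-11e^{-x}$.
\end{proposition}

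Every part follows from one lemma. Its proof is the argument of
\cite{Oliveira}, applied to the dilations used in \cite{Tropp}. It relies on
the Golden--Thompson inequality \cite{Golden,Thompson}:
$\tr e^{X+Y}\le\tr(e^Xe^Y)$ for real symmetric matrices $X,Y$.

\begin{lemma}\label{lem:dev}
Let $(\eps_t)$ be a finite real sequence adapted to a filtration $(\cG_t)$,
with $\E[e^{\lambda\eps_t}\mid\cG_{t-1}]\le e^{\sigma^2\lambda^2/2}$ for all
$\lambda\in\R$. Let $B_t\in\R^{m\times m}$ be $\cG_{t-1}$-measurable, and put
$V=\norm{\sum B_tB_t^\top}_\op\vee\norm{\sum B_t^\top B_t}_\op$. For fixed
$b,y>0$, with probability at least $1-2me^{-y}$,
\[
\Big\|\sum_t\eps_tB_t\Big\|_\op\le\sigma\sqrt{y/2}\,(b+V/b).
\]
The right side is at most $\sigma b\sqrt{2y}$ when $V\le b^2$.
\end{lemma}

\begin{proof}
Put
\[
H_t=\begin{pmatrix}0&B_t\\B_t^\top&0\end{pmatrix},\qquad
\lambda=\frac{\sqrt{2y}}{\sigma b},\qquad
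Y_t=\lambda\eps_tH_t-\frac{\lambda^2\sigma^2}2H_t^2 .
\]
Diagonalizing $H_t$ shows that $\E[e^{Y_t}\mid\cG_{t-1}]\preceq I$. Hence
\[
\E\tr e^{Y_1+\dots+Y_t}\le\E\tr\big(e^{Y_1+\dots+Y_{t-1}}e^{Y_t}\big)
\le\E\tr e^{Y_1+\dots+Y_{t-1}}\le\dots\le2m .
\]
By Markov's inequality, $\sum Y_t\preceq yI$ with probability at least
$1-2me^{-y}$. The top eigenvalue of $\sum\eps_tH_t$ is
$\norm{\sum\eps_tB_t}_\op$, and $\sum H_t^2\preceq VI$. On that event,
therefore, $\norm{\sum\eps_tB_t}_\op\le y/\lambda+\lambda\sigma^2V/2$, which
is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $S=\sum_{t=1}^T\omega(A_{t-1})N_t^\top$. Apply the lemma and a union bound
with the choices below. In the first three rows we reveal the independent
coordinates of $N_{T+1}$ one at a time, and $V\le b^2$. In the last row the
filtration is $(\cF_t)$.
\[
\begin{array}{l|c|c|c|c}
\text{quantity}&m&b^2&y&\text{total failure probability}\\\hline
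M&n&d\,v_{\Omega,\op}^2&x+\log2n&e^{-x}\\
\text{each entry of }M&1&d\,v_{\Omega,\infty}^2&x+2\log n&2e^{-x}\\
\text{each entry of }N_{T+1}&1&1&x+\log d&2e^{-x}\\
\text{each entry of }S,\ \text{each }k\in\mathbb Z&1&(T+1)e^k&
 x+2\log d+2\log(1\vee|k|)&2(1+\pi^2/3)e^{-x}
\end{array}
\]
The first two rows give the conditions on $\tau$ and $\gamma$. Dropping terms
from $M$ can only decrease $V$. The third row gives
$\frac3d\norm{aN_{T+1}^\top}_\infty\le\kappa_1$.

The fourth row, which plays the role of the peeling in \cite{RGV}, holds for
all $k$ at once. Choose $k$ to be $\log\sigma_\omega^2$ rounded toward zero,
and put $s=\sigma_\omega\sqrt{T+1}$. Then $V\le s^2$,
$e^{-1/2}\le b/s\le e^{1/2}$ and $2\log(1\vee|k|)\le\ell_T$. Therefore
\[
\norm{S}_\infty\le\sigma s\sqrt{2e(x+2\log d+\ell_T)}
=\frac{d(T+1)}6\kappa_0\le\frac{dT}3\kappa_0 .
\]
Since $\Xi=S+TaN_{T+1}^\top$ and $2+2(1+\pi^2/3)<11$, the condition on
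$\kappa$ follows.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Towards the study
of least squares estimators with convex penalty. arXiv:1701.09120, 2017.

\bibitem{BRT} P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis
of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37, 2009.

\bibitem{Golden} S.~Golden. Lower bounds for the Helmholtz function.
\emph{Physical Review}, 137:B1127--B1128, 1965.

\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon.
Time-uniform Chernoff bounds via nonnegative supermartingales.
\emph{Probability Surveys}, 17, 2020. arXiv:1808.03204.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Annals of Statistics}, 39, 2011. arXiv:1011.6256.

\bibitem{Oliveira} R.~I. Oliveira. Sums of random Hermitian matrices and an
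inequality by Rudelson. \emph{Electronic Communications in Probability}, 15,
2010. arXiv:1004.3821.

\bibitem{RGV} E.~Richard, S.~Ga\"iffas and N.~Vayatis. Link prediction in
graphs with autoregressive features. \emph{NIPS}, 2012. arXiv:1209.3230.

\bibitem{RGV14} E.~Richard, S.~Ga\"iffas and N.~Vayatis. Link prediction in
graphs with autoregressive features. \emph{Journal of Machine Learning
Research}, 15:565--593, 2014.

\bibitem{Thompson} C.~J. Thompson. Inequality with applications in statistical
mechanics. \emph{Journal of Mathematical Physics}, 6:1812--1813, 1965.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
arXiv:1004.4389.

\end{thebibliography}
\end{document}
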